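# A Parallel Butterfly Algorithm with Logarithmic Latency and Sublogarithmic Bandwidth Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel butterfly algorithm of Poulson, Demanet, Maxwell, and Ying uses $O(\log p)$ messages per process on $p$ processes, which is optimal, but communicates its data $\Theta(\log p)$ times. Parallel FFTs and all-to-all exchanges with this latency pay the same factor, and no all-to-all exchange that only forwards words can avoid it. We show that coding reduces the factor nearly to its square root. Assume message latency $\alpha$, inverse bandwidth $\beta$, and precomputed translation operators and coding tables. For fixed $d$ and $\epsilon,\delta>0$, and powers of two $N$ and $p\le N^{d-\delta}$, every rank-$r$ butterfly on $N^d$ source and target boxes can be applied in time
$$O\Big(r^2\tfrac{N^d}{p}\log N+\beta r\tfrac{N^d}{p}(\log p)^{1/2+\epsilon}+\alpha\log p\Big).$$
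The coding is exact and introduces no rounding error. It rests on an all-to-all exchange with at most $3\log_2p$ rounds and bandwidth overhead $O((\log p)^{1/2+\epsilon})$. A corresponding bound holds for arbitrary sparse domains with at least $N^\delta$ box pairs per process at the widest stage. The constants are very large, and the exponent $1/2$ is not shown to be optimal.

## 1. Introduction

The *butterfly algorithm* [5, 9] evaluates sums $f(x)=\sum_yK(x,y)g(y)$ in which the kernel has numerical rank at most $r$ on each product of a target box and a source box of complementary sizes. After $\ell$ of its $\log_2N$ stages, there are $2^{d\ell}$ target boxes and $(N/2^\ell)^d$ source boxes, and every pair of them carries $r$ weights. A stage splits the target boxes and merges the source boxes, transforming the weight vectors in groups of $2^d$ at a cost of $O(r^2)$ per group. Throughout, $d$ is fixed, $N$ and $p\ge2$ are powers of two, each finest box holds $O(1)$ points, and the translation operators have been precomputed.

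Poulson et al. [13] distributed the box pairs over $p\le N^d$ processes by means of bitwise bisections. If a message of $n$ words costs $\alpha+\beta n$, their algorithm runs in time
$$O\Big(r^2\tfrac{N^d}{p}\log N+\big(\beta r\tfrac{N^d}{p}+\alpha\big)\log p\Big).\tag{1}$$
The first term is a perfect division of the sequential work, and the latency term is necessary because an output can depend on every process. This paper concerns the remaining factor, the $\log p$ which multiplies the bandwidth term.

### 1.1. Latency and bandwidth

The factor comes from the *all-to-all exchange*, in which each process holds $M$ words and owes $M/p$ of them to each process. Sending them directly moves every word once but takes $p-1$ rounds. Combining messages reduces the rounds to $\log_2p$ but moves a typical word $\frac12\log_2p$ times. This trade-off was analyzed by Bruck et al. [4] and still governs implementations [14]. The same communication cost as in (1) appears for the interpolative butterfly factorization [8].

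A general-purpose butterfly algorithm cannot sidestep the exchange. The bit-reversal permutation matrix has rank one on every complementary dyadic block, and applying it with the distributions of [13] is an all-to-all exchange when $d=1$ and $N\ge p^2$.

### 1.2. Avoiding the logarithmic factor

The trade-off ceases to hold once messages may contain linear combinations of words. Our results are in the one-port model of [13], recalled in Section 3.1, with data-independent tables and schedules precomputed. Fix $0<\epsilon<1/2$ and $\delta>0$. Implied constants may depend on $\epsilon$, $\delta$, and $d$.

**Theorem 1.** *For every multiple $M$ of $p$, the all-to-all exchange can be performed exactly in at most $3\log_2p$ rounds, with either*

*(a) bandwidth cost $O(\beta M(\log p)^{1/2+\epsilon})$ and $O(M(\log p)^{1/2+\epsilon})$ word operations per process, or*

*(b) bandwidth cost $O(\beta M\sqrt{\log p}\,(\log\log p)^7)$ and $M^{1+o(1)}$ word operations per process, as $p\to\infty$.*

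**Theorem 2.** *Let $p\le N^d$ and $\Lambda=\min\{\log_2p,\ \log_2(2N^d/p)\}$. Every rank-$r$ butterfly can be applied, with the input and output distributions of [13], in time*
$$O\Big(r^2\tfrac{N^d}{p}\log N+\beta r\tfrac{N^d}{p}\,\frac{\log p}{\Lambda^{1/2-\epsilon}}+\alpha\log p\Big).$$
*If $N^d/p\ge4^d$, the output is bitwise identical to that of the sequential algorithm.*

No term is of larger order than in (1), and for $p\le N^{d-\delta}$ the bandwidth factor is $O((\log p)^{1/2+\epsilon})$. The case $d=r=1$ includes the radix-2 FFT.

Poulson et al. also asked for an extension to sparse domains, where empty boxes are discarded.

**Theorem 3.** *For arbitrary source and target sets, let $P$ be the largest number of pairs of nonempty boxes at any stage, and suppose that $P/p\ge N^\delta$. For any fixed input and output distributions with $O(P/p)$ points per process, the butterfly can be applied in time*
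$$O\Big(r^2\tfrac Pp\log N+\beta r\tfrac Pp(\log p)^{1/2+\epsilon}+\alpha\log p\Big).$$

### 1.3. Coding in place of forwarding

The closest earlier work is OpenAI's construction of finite linear networks with a strict saving [10, 11], which gives a Fourier transform in $O(n(\log n)^{1-10^{-13}})$ operations. We borrow from it the idea of running one finite network recursively, with each step acting on a fraction of the address bits. That work was followed by counterexamples to the multiple-unicast conjecture [7, 15], an application to external sorting [7], and networks with a logarithmic coding gap [16]. In the gap theorems, the network and the communicating pairs are designed together. Theorem 1 must instead serve all $p^2$ pairs with one schedule of $O(\log p)$ rounds. To our knowledge, no bandwidth overhead $o(\log p)$ was known at this latency.

The main new ingredient is Lemma 4, which evaluates the decoder of an error-correcting code on matrices that depend only slightly on the codeword. Its rank estimate uses the degree-counting method of Croot, Lev, and Pach [6], in the nilpotent form found in [2]. Error-correcting codes were used for multicast coding gaps by Braverman and He [3], and the amortization in Lemma 6 is in the spirit of Potechin [12]. The latency reduction in Section 3.4 adapts the central-weight interpolation of Alman and Williams [1].

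## 2. Evaluating a monomial with few queries

In the Walsh basis, a shift of the process ranks becomes multiplication by a sign, and a composition of shifts becomes a product of signs. We therefore begin with an algebraic problem. Except in Section 2.4, all matrices in this section are over $\mathbb F_3$.

### 2.1. Query circuits

A *query circuit* in the variables $\xi=(\xi_1,\dots,\xi_n)\in\{\pm1\}^n$ is a product
$$\mathsf S(\xi)=\mathsf L_D\,\mathsf O_D(\xi)\,\mathsf L_{D-1}\cdots\mathsf O_1(\xi)\,\mathsf L_0 .$$
The $\mathsf L_i$ are constant matrices of any compatible dimensions. Each *layer* $\mathsf O_i$ is diagonal, and each diagonal entry is either $1$ or a variable $\xi_w$, in which case it is called a *query*. If $\mathsf S$ is $b\times b$, the circuit has *size* $b$, *depth* $D$, and *cost* equal to its number of queries divided by $b$. Constant matrices will become local computation, and queries will become communication.

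We will use Hoeffding's inequality: a sum of $n$ independent variables, each confined to an interval of length $a$, differs from its mean by at least $x$ with probability at most $2\exp(-2x^2/(na^2))$.

### 2.2. Approximation up to low rank

**Lemma 4.** *Let $n\ge5$, let distinct elements of $\mathcal C\subset\{\pm1\}^n$ differ in at least $\Delta$ positions, where $1\le\Delta\le n$, and let $F:\mathcal C\to\mathbb F_3$. There are $\tau=O(n^{3/2}\sqrt{\log n}/\Delta)$ and a circuit $\mathsf S$ of size $n^n\le b\le(3n)^n$, cost at most $3\tau$, and depth $O(\tau\log n)$, such that*
$$\operatorname{rank}\big(\mathsf S(\xi)-F(\xi)\mathsf I\big)\le b/n^4\qquad\text{for all }\xi\in\mathcal C.$$
*Its constant matrices have dimensions $O(b)$.*

*Proof.* Put $\kappa=\lceil\Delta/2\rceil$. The Hamming balls of radius $\kappa-1$ about the codewords are disjoint. Extend $F$ to be constant on each ball and zero elsewhere, and let $\psi\in\mathbb F_3[X_1,\dots,X_n]$ be the multilinear interpolant of this extension.

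Fix $\xi\in\mathcal C$, put $T_w=X_w-\xi_w$, and expand $\psi=\sum_I\psi_I\prod_{w\in I}T_w$. Flipping the signs in a set $I$ with $|I|<\kappa$ gives
$$\sum_{J\subset I}\psi_J\prod_{w\in J}(-2\xi_w)=F(\xi).$$
By induction on $|I|$, we have $\psi_\emptyset=F(\xi)$ and $\psi_I=0$ for $0<|I|<\kappa$. Hence
$$\psi=F(\xi)+\nu,\qquad\text{where every term of $\nu$ has degree at least $\kappa$ in the }T_w.\tag{2}$$

Let $q$ be the power of three with $n\le q<3n$, and consider the algebra
$$\mathcal A_\xi=\mathbb F_3[X_1,\dots,X_n]/(X_1^q-\xi_1,\dots,X_n^q-\xi_n).$$
It has dimension $b=q^n$ and the basis $\{X^a:a\in\{0,\dots,q-1\}^n\}$, which does not depend on $\xi$. Let $\mathsf G(\xi)$ be the matrix of multiplication by $\psi$ in this basis.

*Applying $\mathsf G$ is cheap.* First multiply by $\psi$ in the polynomial ring. This is a constant matrix, and it produces exponents in $\{0,\dots,q\}^n$. Next multiply the coefficient of each $X^a$ by those $\xi_w$ for which $a_w=q$, one per layer. Finally, replace these exponents by zero and collect terms, which is again a constant matrix. The number of queries is
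$$n(q+1)^{n-1}\le(1+1/q)^nq^n\le3b.$$

To limit the depth, discard every monomial with more than $\ell$ exponents equal to $q$. The number discarded is
$$\sum_{j>\ell}\binom njq^{n-j}\le b\sum_{j>\ell}\frac1{j!}\le2^{1-\ell}b.$$
This leaves a circuit $\tilde{\mathsf G}$ of depth $\ell$ and cost at most $3$, with $\operatorname{rank}(\tilde{\mathsf G}-\mathsf G)\le2^{1-\ell}b$.

*A small power of $\mathsf G$ is nearly scalar.* In characteristic three, $X_w^q-\xi_w=T_w^q$, so
$$\mathcal A_\xi=\mathbb F_3[T_1,\dots,T_n]/(T_1^q,\dots,T_n^q).$$
If $\tau$ is a power of three, then (2) gives $\psi^\tau=F(\xi)+\nu^\tau$, and multiplication by $\nu^\tau$ raises the degree in the $T_w$ by at least $\kappa\tau$.

Let $\bar a=n(q-1)/2$ be the mean degree of a basis monomial $T^a$. Monomials of degree at least $\bar a-\kappa\tau/2$ are sent into the span of those of degree at least $\bar a+\kappa\tau/2$. The rank of the multiplication is therefore at most the number of monomials whose degree differs from $\bar a$ by at least $\kappa\tau/2$. By Hoeffding's inequality and $q<3n$,
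$$\operatorname{rank}\big(\mathsf G^\tau-F(\xi)\mathsf I\big)\le2b\exp\big(-\kappa^2\tau^2/(18n^3)\big).$$

Let $\tau$ be the least power of three that makes this at most $b/(2n^4)$, let $\ell=\lceil\log_2(4\tau n^4)\rceil$, and set $\mathsf S=\tilde{\mathsf G}^\tau$. Telescoping gives $\operatorname{rank}(\tilde{\mathsf G}^\tau-\mathsf G^\tau)\le\tau2^{1-\ell}b\le b/(2n^4)$, which completes the proof. ∎

### 2.3. Removing the low-rank error

The error depends on $\xi$, but a single sketch captures it for every codeword. The following is a form of Wedderburn's rank-reduction formula.

**Lemma 5.** *Suppose that $\mathsf S$ has size $b$ and that $\mathsf E(\xi)=\mathsf S(\xi)-F(\xi)\mathsf I$ has rank at most $\rho$ on $\mathcal C\subset\{\pm1\}^n$. Put $\hat\rho=\rho+n$. There are constant matrices $\mathsf H\in\mathbb F_3^{\hat\rho\times b}$ and $\mathsf H'\in\mathbb F_3^{b\times\hat\rho}$, and $2\hat\rho\times2\hat\rho$ matrices $\Theta(\xi)$, such that the steps*
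$$\mathsf u:=\mathsf S\mathsf v,\qquad
\begin{pmatrix}\mathsf y\\ \mathsf y'\end{pmatrix}:=\Theta(\xi)\begin{pmatrix}\mathsf H\mathsf u\\ \mathsf H\mathsf v\end{pmatrix},\qquad
\mathsf v':=\mathsf u-\mathsf S\mathsf H'\mathsf y+\mathsf H'\mathsf y'\tag{3}$$
*give $\mathsf v'=F(\xi)\mathsf v$ for every $\mathsf v$ and every $\xi\in\mathcal C$.*

*Proof.* A uniformly random $\mathsf H$ annihilates a given nonzero vector with probability $3^{-\hat\rho}$. The ranges of the $\mathsf E(\xi)$ contain at most $2^n3^\rho<3^{\hat\rho}$ vectors in total, so some $\mathsf H$ is injective on each range. Choose $\mathsf H'$ in the same way for the row spaces.

For a rank factorization $\mathsf E=\mathsf U\mathsf V$, the matrix $\mathsf H\mathsf U$ now has a left inverse $\mathsf P$, and $\mathsf V\mathsf H'$ has a right inverse $\mathsf P'$. Thus $\mathsf E\mathsf H'\mathsf P'\mathsf P\mathsf H\mathsf E=\mathsf E$. Define $\Theta$ by
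$$\mathsf y=\mathsf P'\mathsf P(\mathsf H\mathsf u-F\,\mathsf H\mathsf v),\qquad \mathsf y'=F\,\mathsf y.$$
Then $\mathsf y=\mathsf P'\mathsf P\mathsf H\mathsf E\mathsf v$, and so $\mathsf v'=\mathsf S\mathsf v-\mathsf E\mathsf H'\mathsf y=\mathsf S\mathsf v-\mathsf E\mathsf v=F\mathsf v$. ∎

Since $\Theta$ acts on little data, it may be applied by an expensive method.

**Lemma 6.** *In Lemma 4, suppose that $\mathcal C$ is a subgroup of $\{\pm1\}^n$ and $F$ is a monomial. Then some circuit of cost $O(\tau)$ and depth $O(\tau\log n+n)$ equals $F(\xi)\mathsf I$ exactly on $\mathcal C$.*

*Proof.* Run one copy of (3) for each $\gamma\in\mathcal C$, with the codeword $\gamma\xi$ in place of $\xi$. This changes the queries only by constant signs. Copy $\gamma$ multiplies its input by $F(\gamma)F(\xi)$, and the constant sign $F(\gamma)$ is then removed.

The middle steps together form the matrix
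$$\operatorname{diag}_\gamma\Theta(\gamma\xi)=\Pi_\xi\,\big(\operatorname{diag}_\gamma\Theta(\gamma)\big)\,\Pi_\xi,$$
where $\Pi_\xi$ permutes the copies by $\gamma\mapsto\gamma\xi$. In the basis of characters $\chi$ of $\mathcal C$, the matrix $\Pi_\xi$ is diagonal with entries $\chi(\xi)$, and each character is a product of at most $n$ variables. The middle step therefore has depth $2n$ and adds at most $4n\hat\rho/b=O(1)$ to the cost. ∎

### 2.4. A code from rank-one matrices

Let $\mathbb K$ be the field with $2^s$ elements. By a *family* we mean rank-one matrices $\mathsf R_1,\dots,\mathsf R_n\in\mathbb K^{m\times m}$, together with an index set $I$ such that $\sum_{w\in I}\mathsf R_w$ is the identity. Its *code* and *monomial* are
$$\mathcal C=\big\{(\chi(\mathsf R_w))_w:\ \chi\text{ an additive character of }\mathbb K^{m\times m}\big\},\qquad F(\xi)=\prod_{w\in I}\xi_w .$$
The code is a subgroup of $\{\pm1\}^n$. The evaluation–interpolation scheme for polynomial multiplication supplies a short family with large distance.

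**Lemma 7.** *Let $m\ge2$ and $s=\lceil\log_2(4m)\rceil$. There is a family with $n=s2^s$ whose code has minimum distance at least $n/(2s)$. For this code, Lemma 4 gives $\tau=O(\sqrt m\log^2m)$.*

*Proof.* Let $\mathsf u_a=(1,a,\dots,a^{m-1})^T$ for $a\in\mathbb K$. Let $\theta_1,\dots,\theta_s$ be a basis of $\mathbb K$ over $\mathbb F_2$, and let $\mathsf J$ be the anti-diagonal identity. Set
$$\mathsf R_{a,j}=\theta_j\mathsf u_a\mathsf u_a^T\mathsf J.$$
The matrix $\mathsf u_a\mathsf u_a^T$ is the Hankel matrix with entries $1,a,\dots,a^{2m-2}$. By the Vandermonde determinant, these matrices span all Hankel matrices over $\mathbb K$, including $\mathsf J$. Expanding the coefficients in the $\theta_j$ gives a subset of the $\mathsf R_{a,j}$ with sum $\mathsf J^2=\mathsf I$.

Every character takes the values $\chi(\mathsf R_{a,j})=(-1)^{\operatorname{Tr}(\theta_j\varphi(a))}$ for some polynomial $\varphi$ of degree at most $2m-2$. If the codeword is not the identity, then $\varphi\ne0$, so $\varphi(a)\ne0$ for more than $2^{s-1}$ values of $a$. Each such value contributes at least one entry $-1$.

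Finally, $n=O(m\log m)$ and $\tau=O(s\sqrt{n\log n})$. ∎

## 3. Parallelization

We first turn query circuits into exchanges, then reduce the latency of those exchanges, and finally insert them between the stages of the butterfly algorithm.

### 3.1. Communication cost model

In each *round*, every process sends at most one message and receives at most one, according to a schedule that does not depend on the data. The round costs $\alpha$ plus $\beta$ times the length of its longest message. The sum of these lengths is the *volume*. As in [13], network conflicts are ignored. Arithmetic, bitwise operations, and table lookups on words have unit cost, and the preparation of tables is not charged.

We regard the bits of a word as a vector over $\mathbb F_3$. Such a vector fits in two words, and vectors can be added or negated with $O(1)$ bitwise operations. An $\mathbb F_3$-linear scheme thus transports arbitrary words exactly, at a constant-factor cost.

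For comparison, we recall why forwarding is insufficient (cf. [4]). In a schedule of $L$ rounds, the route of a word from a given process is determined by the rounds in which it moves. Let $j$ be the least integer with $\sum_{i\le j}\binom Li>p/2$. At least half of the words in an all-to-all exchange must move $j$ or more times, so the volume is at least $Mj/2$. This is $\Omega(M\log p)$ when $L=O(\log p)$, and $\Omega(M\log p/\log\log p)$ for any polylogarithmic $L$.

### 3.2. High-level approach

In an *exchange of order $k$*, the processes are indexed by $x\in\mathbb F_2^k$. For each displacement $t\in\mathbb F_2^k$, process $x$ holds $\mu$ words destined for process $x+t$. Its *load* is $M=2^k\mu$.

An algorithm has *profile* $(L,V,Z)$ and *granularity* $G$ if it uses at most $L$ rounds, volume $VM$, and $ZM$ operations per process whenever $G$ divides $\mu$. Any $\mu\ge G$ can be padded to a multiple of $G$ at a factor of at most two.

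An exchange of order $k_1+k_2$ splits into exchanges of orders $k_1$ and $k_2$ with the same load, by treating the two parts of $t$ in turn. Splitting into single bits gives the *standard exchange*, with profile $(k,k,O(k))$ and granularity one.

Now take a family as in Section 2.4. Let $s$ divide $f$, let $k=mf$, and identify $\mathbb F_2^k$ with $\mathbb K^{m\times(f/s)}$. To *run* a circuit of size $b$, divide the words with displacement $t$ into groups of $b$ and treat each group as follows:

- every process applies the constant matrices locally;
- a query $\xi_w$ moves the queried entry from each process $x$ to process $x+\mathsf R_wt$.

The Walsh functions $x\mapsto(-1)^{z\cdot x}$ form a basis over $\mathbb F_3$. On the $z$th of them, the move acts as multiplication by
$$\xi_w(z,t)=(-1)^{z\cdot(\mathsf R_wt)}.$$
The vector $\xi(z,t)$ lies in the code of the family, and $F(\xi(z,t))=(-1)^{z\cdot t}$. Hence *a circuit equal to $F\mathsf I$ on the code moves every group from $x$ to $x+t$*, and so performs the exchange.

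The same conclusion holds for (3) if $\Theta$ is applied by a Walsh–Hadamard transform across the processes, followed by multiplication by $\Theta(\xi(z,t))$ on process $z$ and the inverse transform. With all groups sharing messages, this *direct correction* takes
$$2k\text{ rounds and volume }O(k\hat\rho M/b).\tag{4}$$

**Lemma 8.** *Given an exchange of order $f$ with profile $(L,V,Z)$ and granularity $G$, a circuit of size $b$, cost $c$, and depth $D$ can be run with granularity $bG$ and profile*
$$\big(D(L+2n),\ \ c(V+O(1)),\ \ c(Z+O(1))\big),$$
*not counting the work for its constant matrices.*

*Proof.* Write $\mathsf R_w=\mathsf a_w\mathsf b_w^T$, and choose an invertible matrix $\mathsf Q_w$ that maps $\mathsf a_w$ to the first coordinate vector. Consider one layer. For each $w$ in turn, process $x$ sends all entries queried by $\xi_w$ to process $\mathsf Q_wx$. This takes $n$ rounds.

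The required displacement is now $\mathsf Q_w\mathsf R_wt$, which has first row $\mathsf b_w^Tt$ and is otherwise zero. As $t$ varies, that row takes each of its $2^f$ values equally often. All queries of the layer therefore form a single exchange of order $f$ within each team of processes that agree outside the first row. The number of words per displacement is a multiple of $G$. Another $n$ rounds undo the relabelings.

The loads of these $D$ exchanges sum to $cM$, which gives the profile. ∎

### 3.3. Algorithm with nearly logarithmic latency

**Proposition 9.** *For every fixed $\eta>0$, there are exchanges of every order $k$ with granularity $k^{O(1)}$ and profile*
$$\big(O(k^{1+\eta}),\ O(k^{1/2+\eta}),\ O(k^{1/2+\eta})\big).$$

*Proof.* By Lemmas 6 and 7, a sufficiently large fixed $m$ gives an exact circuit with cost at most $m^{1/2+\eta}$ and depth at most $m^{1+\eta}$. Its size $b$ is a constant, so its constant matrices take $O(1)$ operations per word.

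Start from the standard exchange of order $s$ and apply Lemma 8 repeatedly. At order $sm^i$, the granularity is $b^i$ and
$$L_i\le m^{1+\eta}L_{i-1}+O(1),\quad V_i\le m^{1/2+\eta}V_{i-1}+O(1),\quad Z_i\le m^{1/2+\eta}Z_{i-1}+O(1).$$
This proves the claim for these orders. For general $k$, split according to the base-$m$ expansion of $\lfloor k/s\rfloor$, and use the standard exchange on the remaining bits. The costs sum geometrically. ∎

### 3.4. Algorithm with logarithmic latency

To remove the excess latency, we place one more circuit on top of the recursion. It is wasteful in volume, but it is shallow and has few variables.

**Proposition 10.** *An exchange of order $k$ and load $M\ge4^k$ can be performed in at most $3k$ rounds, with either*

*(a) volume and work $O(Mk^{1/2+\epsilon})$, or*

*(b) volume $O(M\sqrt k\log^7(2k))$ and work $M2^{o(k)}$.*

*Proof.* For bounded $k$ the standard exchange suffices, so let $k$ be large.

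(a) Put $\eta=\epsilon/5$, $h=\lceil k^{3\eta}\rceil$, and $f=\lfloor k/h\rfloor$. Treat the $k-hf<h$ leftover bits by the standard exchange. For the others, use the family of the $h$ diagonal matrix units over $\mathbb F_2$. Its code is $\{\pm1\}^h$ and its monomial is $F=\xi_1\cdots\xi_h$.

For a sign vector $\sigma$, let $y_j=(1-\sigma_j\xi_j)/2\in\{0,1\}$, and let $\omega$ be the number of $j$ with $y_j=1$. Then $F(\xi)=F(\sigma)(-1)^\omega$. Call $\sigma$ *bad* for $\xi$ if
$$|\omega-h/2|>\sqrt{(h/2)\ln(8k)}.$$
A random $\sigma$ is bad with probability at most $1/(4k)$. Among $k$ independent choices, $h$ or more are bad with probability at most $k^h(4k)^{-h}=4^{-h}$. A union bound over $\xi$ therefore gives $k$ sign vectors of which fewer than $h$ are bad for any one $\xi$.

The values of $\omega$ that are not bad form an interval of at most $D+1$ integers, where $D=O(\sqrt{h\log k})$. By Newton interpolation, $(-1)^\omega$ agrees on this interval with an integer combination of $\binom\omega0,\dots,\binom\omega D$. Moreover, $\binom\omega i$ equals the elementary symmetric polynomial $e_i(y_1,\dots,y_h)$. The recurrence
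$$e_i(y_1,\dots,y_j)=\sum_{j'\le j}y_{j'}\,e_{i-1}(y_1,\dots,y_{j'-1})$$
passes from $i-1$ to $i$ with one layer of $h$ queries and a prefix sum.

Use one such circuit for each chosen sign vector. The result is a diagonal circuit of size $k$, depth $D$, and cost $hD$, which takes $O(hD)$ local operations per word. It differs from $F\mathsf I$ in rank less than $h$.

Apply Lemma 5 with $\hat\rho=2h$. Run its two copies of the circuit by Lemma 8 and Proposition 9, and use the direct correction (4). The number of rounds is at most
$$2D\big(O(f^{1+\eta})+2h\big)+2k+h=2k+O\big((k^{1-\eta/2}+k^{9\eta/2})\sqrt{\log k}\big)\le3k.$$
The sketches and the correction cost $O(h)$ per word in both volume and work. The total per word is thus
$$O(hDf^{1/2+\eta})=O\big(k^{1/2+4\eta}\sqrt{\log k}\big)=O(k^{1/2+\epsilon}).$$
The granularity is $k^{O(1)}\le2^k\le\mu$, so padding applies.

(b) First suppose that $k=sm^3$, with $s$ as in Lemma 7. Use the circuit of Lemma 4 for that family, together with Lemma 5 and the direct correction. Apply it three times, starting from the standard exchange of order $s$. Since $\hat\rho/b\le2/n^4$, each correction has volume $O(1)$ per word. For $i=1,2,3$,
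$$V_i=O\big(\tau(V_{i-1}+1)\big),\qquad L_i\le O(\tau\log n)(L_{i-1}+2n)+2sm^i.$$
It follows that
$$V_3=O(s\tau^3)=O(\sqrt k\log^7k),\qquad L_3\le2k+m^{5/2}(\log m)^{O(1)}\le3k.$$
The granularity and the work per word are at most $b^{O(1)}=\exp(O(n\log n))=2^{o(k)}$.

Ratios of consecutive numbers of the form $sm^3$ tend to one. For general $k$, we may therefore repeatedly split off such an order comprising at least half of the remaining bits, and finish with a standard exchange of bounded order. The volumes sum geometrically. ∎

*Proof of Theorem 1.* The case $p=2$ is trivial. Otherwise, split $\log_2p$ into at most three orders $k\le\frac12\log_2p$. Each satisfies $4^k\le p\le M$, so Proposition 10 applies. ∎

### 3.5. Algorithm for $p\le N^d$ processes

*Proof of Theorem 2.* Put $\lambda=\log_2(N^d/p)$. If $\lambda<2d$, the claimed bound is (1), so assume $\lambda\ge2d$.

Name each box by the bits of its successive bisections, coarsest first. After $\ell$ stages, a target box has $d\ell$ bits and a source box has $d(\log_2N-\ell)$. In *distribution $j$*, the owner of a pair is the process whose high bits are the first $\log_2p-j$ source bits and whose low bits are the first $j$ target bits in reverse order. With the coordinates suitably ordered, distributions $0$ and $\log_2p$ are the input and output distributions of [13]. Algorithm 1 passes between them many bits at a time.

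> **Algorithm 1.** Coded parallel butterfly algorithm.
>
> 1. Set $j:=0$ and initialize the local weights.
> 2. For $\ell=0,\dots,\log_2N-1$:
>    - While $d(\ell+1)>\lambda+j$: set $k:=\min\{\lfloor\lambda/2\rfloor,\ \log_2p-j\}$, pass to distribution $j+k$ by Proposition 10(a), and set $j:=j+k$.
>    - Translate the local weights.
> 3. Evaluate the local potentials.

A stage is local when the $d$ source bits that it merges are not part of the rank. This is exactly the condition $d(\ell+1)\le\lambda+j$. At the last stage it forces $j=\log_2p$.

Whenever the condition fails, $j<\log_2p$ and $d\ell>\lambda+j-d\ge j+k$. The next $k$ target bits therefore already exist, and they are local. Passing to distribution $j+k$ swaps them with $k$ bits of the rank. After a local reordering, this is an exchange of order $k$ with load $M=r2^\lambda\ge4^k$.

The orders of the exchanges sum to $\log_2p$, so there are at most $3\log_2p$ rounds. There are $O(\Lambda^{-1}\log p)$ exchanges, each with volume and work $O(M\Lambda^{1/2+\epsilon})$. This gives the bandwidth term, and the coding work is absorbed by the translations. Finally, every translation takes place on one process with exactly transported inputs, so the floating-point operations are those of the sequential algorithm. ∎

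### 3.6. Algorithm for sparse domains

Irregular communication reduces to balanced exchanges by the classical argument for Clos networks.

**Lemma 11.** *Let $M\ge\max\{4,p^\delta\}$. Any fixed redistribution in which each process sends and receives at most $M$ words takes $O(\log p)$ rounds, with volume and work $O(M(\log p)^{1/2+\epsilon})$.*

*Proof.* Round $M$ up to a power of two, and add dummy words so that the bipartite multigraph of senders and receivers is $M$-regular. Let $k=\min\{\lfloor\frac12\log_2M\rfloor,\log_2p\}$. By König's theorem, the words can be given $2^k$ colors so that every process sends and receives $M/2^k$ words of each color.

Form teams of processes that differ only in their last $k$ bits. One exchange within each team brings the words of color $i$ to its $i$th member. The $i$th members of all teams then route these words recursively to the destination teams, again with load $M$. A final exchange within each team delivers them.

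In all, there are $O(1)$ exchanges, with orders summing to $2\log_2p$. Proposition 10(a) applies to each. ∎

*Proof of Theorem 3.* Let $j=\max\{1,\lfloor d^{-1}\log_2(P/p)\rfloor\}$. Since $N^\delta\le P/p\le N^d$, we have $j=\Theta(\log N)$. Divide the stages into $O(1)$ runs of at most $j$ stages.

Within a run, group the box pairs according to the target box containing them at the start and the source box containing them at the end. Translations stay within groups, and a group has at most $2^{dj}=O(P/p)$ pairs at any stage.

Define the weight of a group as its number of initial pairs, plus its number of final pairs, plus its total number of pairs divided by $j+1$. Each weight is $O(P/p)$, and the weights sum to at most $3P$. Assigning each group in turn to the least loaded process gives every process weight $O(P/p)$.

Each process then performs $O(r^2jP/p)$ operations in the run, and it begins and ends with $O(rP/p)$ words. Since $P/p\ge p^{\delta/d}$, Lemma 11 handles the redistributions before, between, and after the runs. ∎

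## 4. Conclusions and future work

The logarithmic bandwidth factor in the parallel butterfly algorithm is not a necessary price for logarithmic latency. For $p\le N^{d-\delta}$, it can be lowered to $(\log p)^{1/2+\epsilon}$ without increasing the order of the arithmetic or the latency. The same factor suffices for the all-to-all exchange, and for sparse domains with $P/p\ge N^\delta$.

These results are asymptotic. The circuit of Lemma 4 already has size at least $n^n$, so we make no claim about existing machines, and it would be valuable to find small circuits with a useful saving.

The main open question is whether time $O(\alpha\log p+\beta M)$ is attainable for the all-to-all exchange. Our square root comes from the spread of the degrees of the monomials in $\mathcal A_\xi$. We know of no lower bound beyond $\Omega(\alpha\log p+\beta M)$ that applies to arbitrary coding.
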